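\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tP}{\tilde P}
\newcommand{\tb}{\tilde\beta}
\newcommand{\WADD}{\mathrm{WADD}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Second-Order Minimax Delay in Non-Parametric Quickest Mean Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest detection of an increase in the mean is considered when the pre-change distribution is known. The post-change distributions may vary with time, subject only to a lower bound on the mean and an upper bound on the $p$-th absolute central moment. For independent observations with bounded variance, Liang and Veeravalli showed that an exponentially tilted CuSum test attains the minimax delay to first order as the false alarm rate $\alpha$ vanishes. Here this minimax delay is determined up to a bounded remainder. It contains a term of order $\ln|\ln\alpha|$, caused by non-stationarity, whose coefficient is found explicitly. The coefficient doubles when the post-change observations may be dependent. Tests attaining both expansions are constructed, and the tilted CuSum test is shown to exceed the minimax delay by an unbounded amount. The other moment orders are also treated. The second-order term is an explicit multiple of $|\ln\alpha|^{2-p}$ for $1<p<2$ and is bounded for $p>2$. For $p=1$ the first-order term itself changes, and its value is identified.
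\end{abstract}

\section{Introduction}

In quickest change detection (QCD), a data stream is monitored so that an alarm can be raised soon after its distribution changes, while false alarms remain rare. When both distributions are known, Page's CuSum test \cite{page} minimizes Lorden's worst-case delay \cite{lorden71,moustakides}. Often, however, only the pre-change distribution can be modeled accurately, and the event of interest is that the mean has risen above a given level.

Liang and Veeravalli \cite{LV} posed this as a minimax robust problem with independent, non-stationary post-change observations. Under a variance condition, they proved that the minimax delay at false alarm rate $\alpha$ is $(1+o(1))|\ln\alpha|/I$. Here $I$ is the smallest Kullback--Leibler (KL) divergence of a post-change distribution from the pre-change one. This delay is attained by the CuSum test for an exponential tilt of the pre-change distribution. In this paper, we determine the next term of the minimax delay, and show that a different test is needed to attain it.

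Several bodies of work bear on this question. In minimax robust QCD, a CuSum test is exactly optimal if the uncertainty classes are jointly stochastically bounded \cite{UVM}, including in non-stationary settings \cite{MF19,hou}. A constraint on the mean does not supply such an ordering. Weak stochastic boundedness \cite{MF17}, on which \cite{LV} relies, yields first-order optimality. First-order results are also available for Wasserstein uncertainty sets \cite{XLV}.

A second approach uses e-detectors \cite{SRR}, which can handle composite pre-change classes. Sharp first-order delays have been obtained for bounded means \cite{RR} and for general composite models \cite{ramdas}, in both cases with i.i.d.\ post-change data. For heavy-tailed and contaminated observations, delays have been characterized up to logarithmic factors under a constraint on the false alarm probability \cite{tang}.

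Higher-order expansions are known for parametric families, where a term of order $\ln|\ln\alpha|$ is the cost of learning the post-change parameter \cite{SY}. The term found here has a different origin, and it disappears if the post-change distribution is stationary. To our knowledge, only the leading term was previously known for the problem of \cite{LV}.

We establish the following results.
\begin{enumerate}
\item For independent observations with bounded variance, which is the setting of \cite{LV}, we find the minimax delay up to $O(1)$. One test attains it without knowledge of the variance bound.
\item We obtain the same precision for dependent post-change observations, using a test with a scalar recursion.
\item We find the second-order behavior under a moment bound of any order $p>1$, and show that the first-order formula of \cite{LV} fails for $p=1$.
\item We compute the second-order delay of the test in \cite{LV}. For $1<p\le2$, its excess over the minimax delay tends to infinity.
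\end{enumerate}

Section~\ref{sec:model} formulates the problem and gives a general lower bound. Section~\ref{sec:main} contains the main theorems, the tests and their analysis. Section~\ref{sec:disc} discusses an example, and Section~\ref{sec:concl} concludes. All lemmas are proved in the appendix.

\section{Quickest Change Detection Under Moment Constraints}
\label{sec:model}

Let $X_1,X_2,\dots$ be real observations with natural filtration $(\F_t)$. Before an unknown change-point $\nu$ they are i.i.d.\ with a known distribution $P_0$ of finite mean $\mu_0$. We write $\Prob_\infty$ and $\E_\infty$ when there is no change. Fix $\eta>\mu_0$, and let $\kappa_0(\theta)=\ln\E_{P_0}e^{\theta X}$. We assume that $\kappa_0$ is finite near some $\lambda>0$ with $\kappa_0'(\lambda)=\eta$. Define
\begin{equation}
I=\lambda\eta-\kappa_0(\lambda)>0,\qquad U=\frac{\lambda(X-\eta)}{I},\qquad \frac{d\tP}{dP_0}=e^{\lambda X-\kappa_0(\lambda)}=e^{I(1+U)},
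\end{equation}
and let $U_t$ be the value of $U$ at $X_t$. Under the tilted distribution $\tP$, the variable $U$ has mean zero and finite moments of all orders.

For $p\ge1$, the post-change uncertainty set is
\begin{equation}
\M(p,B)=\{Q:\ \E_QX\ge\eta,\ \ \E_Q|X-\E_QX|^p\le B\}.
\end{equation}
We assume $B>\E_{\tP}|X-\eta|^p$, so that $\tP$ belongs to this set and the moment bound is slack at $\tP$.

\begin{definition}
In the \emph{independent model}, all observations are independent, and each $X_t$ with $t\ge\nu$ has its own distribution in $\M(p,B)$. In the \emph{dependent model}, we require only that the conditional distribution of $X_t$ given $\F_{t-1}$ lie in $\M(p,B)$ for $t\ge\nu$.
\end{definition}

The worst-case delay of a stopping time $\tau$ is
\begin{equation}
\WADD(\tau)=\sup\ \esssup\ \E\left[(\tau-\nu+1)^+\mid\F_{\nu-1}\right],
\end{equation}
where the supremum is over $\nu\ge1$ and all post-change behavior allowed by the model. The minimax delay is
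\begin{equation}
D(\alpha)=\inf_{\tau\in\mathcal C_\alpha}\WADD(\tau),\qquad \mathcal C_\alpha=\{\tau:\E_\infty\tau\ge1/\alpha\}.
\end{equation}
Subscripts indicate the model, so that $D_{\rm ind}\le D_{\rm dep}$. The results are expressed through
\begin{equation}
n=\frac{|\ln\alpha|}{I},\qquad \beta=\Big(\frac{\lambda}{I}\Big)^pB,\qquad \tb=\E_{\tP}|U|^p,\qquad w=\beta-\tb>0.
\end{equation}
Thus $Q\in\M(p,B)$ if and only if $\E_QU\ge0$ and $\E_Q|U-\E_QU|^p\le\beta$. Positive constants $c,C$ depend only on $(P_0,\eta,p,B)$ and may change between occurrences. In asymptotic arguments, $\alpha$ is taken sufficiently small.

The tilted CuSum test with threshold $h>0$ is
\begin{equation}
\tau_{\rm C}(h)=\inf\Big\{t:\max_{1\le j\le t}\sum_{i=j}^t(1+U_i)\ge h\Big\}.
\end{equation}
The main theorem of Liang and Veeravalli \cite[Thm.~III.1]{LV} asserts that $D_{\rm ind}(\alpha)=(1+o(1))n$ and that $\tau_{\rm C}(n)$ attains this delay.

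\begin{remark}
That theorem is stated for $\M_1=\{Q:\E_QX\ge\eta\}$. It is derived from \cite[Thm.~II.3]{LV}, which requires the variances to be $o(t)$ along every sequence of post-change distributions. This holds only for classes with bounded variance, that is, for subsets of some $\M(2,B)$. Theorem~\ref{thm:main}(d) below shows that the conclusion fails for $\M_1$ itself.
\end{remark}

\subsection{A Lower Bound in the Non-stationary Setting}

We need a lower bound that loses only an additive constant. The next lemma provides one by refining Lorden's reduction to one-sided tests \cite{lorden71} and the change-of-measure method of Lai \cite{lai}. Fix one of the two models, and call a law $\bQ$ of the whole sequence \emph{admissible} if the model allows it when $\nu=1$.

\begin{lemma}
\label{lem:red}
Let $Y_t=y(X_t)$, where $-\infty<\E_{P_0}y(X)<0$. Given $\tau\in\mathcal C_\alpha$ and countably many admissible laws, there is a stopping time $T\ge1$ with the following properties.
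\begin{enumerate}
\item[(a)] $\E_{\bQ}T\le\WADD(\tau)$ for each of the given laws $\bQ$.
\item[(b)] Let $\bR$ be any law with a positive density $e^{\mathcal L_t}$ with respect to $\Prob_\infty$ on each $\F_t$, such that $\E_{\bR}[e^{-Y_t/2}\mid\F_{t-1}]\le1$ for all $t$. Then
\[
\E_{\bR}\big[(|\ln\alpha|-\mathcal L_T)^+;\,T<\infty\big]\le C_y,
\]
where $C_y$ depends only on $P_0$ and $y$.
\end{enumerate}
\end{lemma}

\section{Mean-Change Detection Beyond First Order}
\label{sec:main}

\subsection{The Minimax Delay}

For $p>1$ and real $k\ge1$, put
\begin{equation}
c_p=\frac{(p-1)^{p-1}}{p^p},\qquad a_k=c_pk^{1-p},\qquad x_k=\frac{pk}{p-1},\qquad \Gamma(n)=\int_1^na_k\,dk .
\end{equation}
Then $\Gamma(n)=\frac14\ln n$ for $p=2$, $\Gamma(n)\sim c_pn^{2-p}/(2-p)$ for $p<2$, and $\Gamma$ is bounded for $p>2$.

\begin{theorem}
\label{thm:main}
The following hold as $\alpha\to0$.
\begin{enumerate}
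\item[(a)] If $p=2$, then
\begin{equation}
D_{\rm ind}(\alpha)=n+\frac w8\ln n+O(1),\qquad D_{\rm dep}(\alpha)=n+\frac w4\ln n+O(1).
\end{equation}
\item[(b)] If $1<p<2$, then in both models
\begin{equation}
D(\alpha)=n+\frac{c_p\,w}{2-p}\,n^{2-p}\,(1+o(1)).
\end{equation}
\item[(c)] If $p>2$, then $D(\alpha)=n+O(1)$ in both models.
\item[(d)] Let $p=1$ and $U^-=\max(-U,0)$. If $\E_{P_0}U^->\beta/2$, then in both models
\begin{equation}
D(\alpha)=\frac{|\ln\alpha|}{I_1}+O(1),\qquad I_1=\max_{\theta\ge0}\Big\{-\frac{\theta\beta}{2}-\ln\E_{P_0}e^{-\theta U^-}\Big\}\in(0,I).
\end{equation}
Otherwise $1/\alpha\le D(\alpha)\le\lceil1/\alpha\rceil$. These last bounds also hold for the class $\M_1$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:cusum}
Let $1<p\le2$. In both models,
\begin{equation}
\WADD(\tau_{\rm C}(n))=n+(\beta+o(1))\,\Gamma(n).
\end{equation}
The infimum of $\WADD(\tau_{\rm C}(h))$ over thresholds with $\tau_{\rm C}(h)\in\mathcal C_\alpha$ has the same expansion. In particular, it exceeds $D(\alpha)$ by at least $(\tb+o(1))\Gamma(n)\to\infty$.
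\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}. The following informal calculation motivates the constructions. Suppose that about $k$ observations remain before the alarm. The slack $w$ allows $U$ to take a large value $x$ with probability $wx^{-p}$. The ordinary observations can then have their mean lowered by $wx^{1-p}$, while the large value saves at most $k$ steps. The net added delay $w(x-k)x^{-p}$ is largest at $x=x_k$, where it equals $wa_k$.

With dependence, the distribution can track $k$ down to a constant. With independence, $k$ is predictable only to within about $\sqrt n$, provided that the test forces the data to be noisy. For $p=2$ this removes half of $\int_1^ndk/k$.

\subsection{Two Modified CuSum Tests}

For $p>1$ and $k\ge1$, define
\begin{equation}
\rho_k(u)=\begin{cases}a_k|u|^p,&|u|\le x_k,\\ |u|-k,&|u|>x_k,\end{cases}
\qquad z_k=-\frac1I\ln\E_{\tP}\,e^{-I\rho_k(U)},
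\end{equation}
and replace the increment $1+u$ by
\begin{equation}
\phi_k(u)=1+u-\rho_k(u)+z_k .
\end{equation}
This increment gives up evidence from large observations, which would be wasted as overshoot, in return for the extra drift $z_k$. For $p=2$, $\rho_k$ is Huber's loss \cite{huber}. Damping observations inside an exponential moment is also the idea behind Catoni's estimator \cite{catoni}. Here the scale $k$ will be tied to the time remaining before the alarm.

\begin{lemma}
\label{lem:phi}
The function $\phi_k$ is nondecreasing and $2$-Lipschitz, and
\[
\E_{P_0}e^{I\phi_k(U)}=1,\qquad 0<z_k\le\tb a_k\le\tb,\qquad 0\le\rho_k(u)\le|u|,\qquad \phi_k(u)\le1+z_k+\min(u,k).
\]
There is a constant $C_0>0$ such that, for all $k\ge1$ and $Q\in\M(p,B)$,
\begin{equation}
\label{eq:drift}
\E_Q\phi_k(U)\ge1+z_k-\beta a_k\ge m(k):=1-wa_k-C_0a_k^2 .
\end{equation}
\end{lemma}

The \emph{recursive test} chooses $k$ from the distance to the threshold. Fix $k_0\ge1$ with $m(k_0)\ge1/2$. Starting from $W_0=0$, let
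\begin{equation}
K_t=n+k_0-W_t,\qquad W_t=\big(W_{t-1}+\phi_{K_{t-1}}(U_t)\big)^+,\qquad \tau_{\rm R}=\inf\{t:W_t\ge n\}.
\end{equation}

The \emph{age-based test}, for $p=2$, chooses $k$ from the time elapsed since a candidate change-point $j$. Let $N=\lceil n+I^{-1}\ln2\rceil$ and $k(s)=\max(N-s,\sqrt N)$. Define
\begin{gather}
S_{j,t}=\sum_{i=j}^t\phi_{k(i-j+1)}(U_i),\qquad S'_{j,t}=\sum_{i=j}^t\phi_1(U_i),\\
\tau_{\rm A}=\inf\Big\{t:\max_{1\le j\le t}\max(S_{j,t},S'_{j,t})\ge N\Big\}.
\end{gather}
The statistic $S'$ raises an early alarm if the post-change observations are nearly deterministic. The test $\tau_{\rm A}$ does not depend on $B$. It needs $O(N)$ operations per observation, because all candidates older than $N$ receive the same increment.

\subsection{Performance Analysis of the Tests}

\subsubsection{False Alarm Analysis}
We use the usual Shiryaev--Roberts comparison, which also underlies e-detectors \cite{SRR}.

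\begin{theorem}
\label{thm:fa}
For every $\alpha\in(0,1)$, the tests $\tau_{\rm R}$ and $\tau_{\rm A}$ belong to $\mathcal C_\alpha$.
\end{theorem}

\begin{proof}
Let $V_0=0$. For the two tests respectively, put
\[
V_t=e^{I(W_{t-1}+\phi_{K_{t-1}}(U_t))}\qquad\text{and}\qquad V_t=\frac12\sum_{j=1}^t\big(e^{IS_{j,t}}+e^{IS'_{j,t}}\big).
\]
Up to the stopping time $\tau$, Lemma~\ref{lem:phi} shows that $\E_\infty[V_t\mid\F_{t-1}]$ equals $\max(1,V_{t-1})$ in the first case and $1+V_{t-1}$ in the second. Hence $\E_\infty V_{\tau\wedge t}\le\E_\infty\tau$. We may assume $\E_\infty\tau<\infty$. Then $V_\tau\ge1/\alpha$ almost surely, and Fatou's lemma completes the proof.
\end{proof}

The same argument covers any ordinary CuSum test with log-likelihood threshold $|\ln\alpha|$.

\subsubsection{Worst-case Delay Analysis}
Theorem~\ref{thm:R} treats the recursive test by a standard potential function argument (see, e.g., \cite{kotzing}). Lemma~\ref{lem:over} then controls the overshoot for independent observations, and Theorem~\ref{thm:A} applies it to the age-based test.

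\begin{theorem}
\label{thm:R}
For $p>1$,
\begin{equation}
\WADD_{\rm dep}(\tau_{\rm R})\le n+w\Gamma(n)+C\Big(1+\int_1^na_k^2\,dk\Big).
\end{equation}
The last term is $O(1)$ for $p\ge2$ and $o(\Gamma(n))$ for $p<2$.
\end{theorem}

\begin{proof}
Define
\[
f(k)=\int_{-1-\tb}^k\frac{dr}{m(\max(r,k_0))}.
\]
Since $m$ is increasing, $f$ is increasing and concave on $\mathbb R$. Let $t\ge\nu$. On $\{\tau_{\rm R}\ge t\}$ we have $k_0<K_{t-1}\le n+k_0$, and Lemma~\ref{lem:phi} gives
\[
-1-\tb\le K_t\le K_{t-1}-\phi_{K_{t-1}}(U_t).
\]
By concavity,
\[
0\le f(K_t)\le f(K_{t-1})-\phi_{K_{t-1}}(U_t)/m(K_{t-1}).
\]
So $\E[f(K_t)\mid\F_{t-1}]\le f(K_{t-1})-1$ on this event, by \eqref{eq:drift}. Summing over $t$ bounds the conditional delay by $f(K_{\nu-1})\le f(n+k_0)$. Finally, $1/m(k)\le1+wa_k+Ca_k^2$ for $k\ge k_0$.
\end{proof}

\begin{lemma}
\label{lem:over}
Let $p=2$, and let $U_1,U_2,\dots$ be independent with mean zero and variance at most $\beta$. Write $S_t=S_{1,t}$, and put
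\[
T=\min\big(2N,\inf\{t:S_t\ge N\}\big),\qquad L=\big\lceil N/(1+z_1/4)\big\rceil .
\]
\begin{enumerate}
\item[(a)] We have $\Prob(S_{2N}<N)\le C/N$ and $\sum_{s=1}^{2N}\Prob(T\ge s)/k(s)\le\frac12\ln N+C$.
\item[(b)] If $\sum_{s=1}^L\E|U_s|>z_1L/2$, then $\E(S_T-N)^+\le C$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:A}
For $p=2$, $\WADD_{\rm ind}(\tau_{\rm A})\le n+\frac w8\ln n+C$.
\end{theorem}

\begin{proof}
Let $\bar T$ be the result of running $\tau_{\rm A}$ on the post-change observations alone, renumbered from $1$. It is independent of $\F_{\nu-1}$ and is at least $(\tau_{\rm A}-\nu+1)^+$. Since each $\phi_k$ is nondecreasing, replacing $U_s$ by $U_s-\E U_s$ can only increase $\bar T$. We may therefore assume the setting of Lemma~\ref{lem:over}.

Divide the observations after a fixed time $t$ into blocks of length $2N$. By Lemma~\ref{lem:over}(a), the sum started at the beginning of a block reaches $N$ within that block with probability at least $1/2$. The blocks are independent of one another and of the first $t$ observations, so
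\begin{equation}
\label{eq:restart}
\E\bar T\le\E(\bar T\wedge t)+4N\,\Prob(\bar T>t).
\end{equation}

Suppose first that $\sum_{s\le L}\E|U_s|\le z_1L/2$. As $\rho_1(u)\le|u|$,
\[
\E S'_{1,L}\ge(1+z_1/2)L\ge N+z_1L/4 .
\]
Also $\mathrm{Var}\,S'_{1,L}\le4\beta L$. Chebyshev's inequality gives $\Prob(\bar T>L)\le C/N$, and \eqref{eq:restart} gives $\E\bar T\le L+C\le n+C$.

In the opposite case, Lemma~\ref{lem:over}(b) applies. Because $\{T\ge s\}$ is independent of $U_s$,
\[
N+C\ge\E S_T=\sum_{s=1}^{2N}\Prob(T\ge s)\,\E\phi_{k(s)}(U_s)\ge\sum_{s=1}^{2N}\Prob(T\ge s)\Big(1-\frac{w}{4k(s)}-\frac{C_0}{N}\Big).
\]
Lemma~\ref{lem:over}(a) now yields $\E T\le N+\frac w8\ln N+C$. Since $\bar T\wedge2N\le T$ and $\Prob(\bar T>2N)\le C/N$, the result follows from \eqref{eq:restart} with $t=2N$.
\end{proof}

\subsection{Lower Bounds for All Tests}

In this subsection $1<p\le2$. We add rare large values to tilted distributions, in the spirit of Bahadur and Savage \cite{BS}. For small $d\ge0$, let $R_d$ be the exponential tilt of $P_0$ under which $\E U=-d$, so that $R_0=\tP$. Let $\ell_d$ be $I^{-1}$ times the log-likelihood ratio of $R_d$ with respect to $P_0$. Let $J_k$ be the distribution under which $U$ is uniform on $[x_k-1,x_k+1]$.

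\begin{lemma}
\label{lem:hard}
There is $d_*\in(0,1/2]$ such that, for $0\le d\le d_*$,
\begin{equation}
\label{eq:tilt}
1-d\le\E_{R_d}\ell_d\le\min(1,1-d+Cd^2),\quad \E_{R_d}|\ell_d|^3\le C,\quad \E_{R_d}e^{-I(1+U)/2}\le1 .
\end{equation}
For all sufficiently large $k$, there are $q_k\in(0,Ck^{-p}]$ and $d_k\in(0,Ca_k]$, continuous in $k$, such that
\begin{equation}
\label{eq:hard}
Q_k:=(1-q_k)R_{d_k}+q_kJ_k\in\M(p,B),\qquad d_k-kq_k=wa_k+O(a_k^2).
\end{equation}
\end{lemma}

\begin{theorem}
\label{thm:lower}
Let $\epsilon=n^{(1-p)/2}$ and $A=\sum_{1\le t\le n-\sqrt n}a_{n-t}$. Then
\begin{equation}
\label{eq:lowind}
D_{\rm ind}(\alpha)\ge n+(w-C\epsilon)A-C\epsilon\sqrt n .
\end{equation}
If $p=2$, then also $D_{\rm dep}(\alpha)\ge n+\frac w4\ln n-C$.
\end{theorem}

\begin{proof}
Consider a law $\bQ$ that draws $X_t$ from some $Q_k$ or from $\tP$, with the choice determined by $\F_{t-1}$. Let $(q(t),d(t))$ equal $(q_k,d_k)$ or $(0,0)$ accordingly. Let $\bR$ be the law with conditional distributions $R_{d(t)}$, and set
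\[
\pi_t=\prod_{s\le t}(1-q(s)),\qquad \Lambda_t=\sum_{s\le t}\ell_{d(s)}(X_s),\qquad i_t=\E_{R_{d(t)}}\ell_{d(t)},\qquad M_t=\Lambda_t-\sum_{s\le t}i_s .
\]
Under $\bR$, $M_t$ is a martingale whose increments have bounded conditional variance. The conditional distribution of $X_t$ under $\bQ$ dominates the measure $(1-q(t))R_{d(t)}$. By induction, $\bQ(G)\ge\E_{\bR}[\pi_t;G]$ for $G\in\F_t$. Summing over the events $\{T>t\}$ gives, for every stopping time $T$,
\begin{equation}
\label{eq:couple}
\E_{\bQ}T\ge\E_{\bR}\sum_{t=1}^T\pi_{t-1}.
\end{equation}
Given $\tau\in\mathcal C_\alpha$, take $T$ from Lemma~\ref{lem:red} with $Y_t=I(1+U_t)$. By \eqref{eq:tilt},
\begin{equation}
\label{eq:info}
\WADD(\tau)\ge\E_{\bQ}T,\qquad \E_{\bR}[(n-\Lambda_T)^+;T<\infty]\le C.
\end{equation}

\emph{Independent model.} Use $Q_{n-t}$ at times $t\le n-\sqrt n$, and $\tP$ afterwards. Then
\[
\sum_tq(t)\le C\epsilon,\qquad \max_td(t)\le C\epsilon,\qquad \sum_td(t)\le CA .
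\]
In particular $\pi_t\ge1/2$, and the numbers $\delta_t=\pi_{t-1}-i_t$ satisfy $|\delta_t|\le C\epsilon$. If $\E_{\bR}T>4n$, then \eqref{eq:couple} gives $\E_{\bQ}T\ge2n$, which suffices since $A=o(n)$. So assume $\E_{\bR}T\le4n$.

Optional stopping gives $\E_{\bR}M_T=0$ and $\E_{\bR}M_T^2\le Cn$. Hence, by \eqref{eq:info},
\[
v:=\E_{\bR}\sum_{t\le T}i_t-n=\E_{\bR}\Lambda_T-n\ge-C.
\]
Since $i_t\le1$, we have $n-T\le n-\Lambda_T+M_T$, and so $\E_{\bR}(n-T)^+\le C\sqrt n$. Since $i_t\ge1-d(t)$, we have $\E_{\bR}(T-n)\le v+CA$. Together these give $\E_{\bR}|T-n|\le v+CA+C\sqrt n$. Writing $\pi_{t-1}=i_t+\delta_t$ in \eqref{eq:couple}, we get
\begin{align*}
\E_{\bQ}T&\ge n+v+\sum_{t\le n}\delta_t-C\epsilon\,(\E_{\bR}|T-n|+1)\\
&\ge n+(1-C\epsilon)v+\sum_{t\le n}\delta_t-C\epsilon(A+\sqrt n).
\end{align*}
By \eqref{eq:tilt}, \eqref{eq:hard} and $\pi_{t-1}\ge1-\sum_{s<t}q(s)$,
\[
\sum_{t\le n}\delta_t\ge\sum_{t\le n}\big(d(t)-(n-t)q(t)-Cd(t)^2\big)\ge(w-C\epsilon)A.
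\]
As $(1-C\epsilon)v\ge-C$ and $\epsilon\sqrt n\ge1$, this proves \eqref{eq:lowind}.

\emph{Dependent model, $p=2$.} Define
\[
\psi(k)=\frac w4\ln\max(k,1)+\max(k,1)^{-1/2},\qquad g(k)=k+\psi(k).
\]
For $k\ge2$ and real $y$,
\[
|\psi(k-y)-\psi(k)+\psi'(k)y|\le C(y^2+|y|^3)/k^2 .
\]
This follows from Taylor's theorem if $|y|\le k/2$, and from the Lipschitz continuity of $\psi$ otherwise. Thus \eqref{eq:tilt} gives
\[
\E_{R_{d_k}}g(k-\ell_{d_k})=g(k)-1+d_k-\frac{w}{4k}+\frac12k^{-3/2}+O(k^{-2}).
\]
Using $q_k=O(k^{-2})$ and \eqref{eq:hard}, we obtain
\begin{equation}
\label{eq:sub}
1+(1-q_k)\E_{R_{d_k}}g(k-\ell_{d_k})-g(k)=\tfrac12k^{-3/2}+O(k^{-2}\ln k).
\end{equation}
Choose a constant $k_*$ such that, for $k\ge k_*$, $Q_k$ is defined and \eqref{eq:sub} is nonnegative.

Put $G_t=n-\Lambda_t$. At time $t$, use $Q_{G_{t-1}}$ if $G_{t-1}\ge k_*$, and $\tP$ otherwise. This defines $\bQ$, $\bR$ and $\Lambda_t$ recursively. Let $t_*=\lceil4n\rceil$ and $T'=\min(T,t_*,\inf\{t:G_t<k_*\})$. By \eqref{eq:sub}, the process $\sum_{s\le t}\pi_{s-1}+\pi_tg(G_t)$, stopped at $T'$, is an $\bR$-submartingale. Since $g(k)\le C(1+k^+)$, \eqref{eq:couple} yields
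\[
g(n)\le\E_{\bQ}T+C\big(1+\E_{\bR}G_{T'}^+\big).
\]
Now $G_{T'}^+\le k_*+G_T^+\mathbf 1\{T<\infty\}+G_{t_*}^+$. The middle term has bounded mean by \eqref{eq:info}. Because $i_t\ge1/2$, the last term is at most $(-M_{t_*}-n)^+\le M_{t_*}^2/(4n)$, which also has bounded mean. Therefore $\E_{\bQ}T\ge g(n)-C$.
\end{proof}

\subsection{Proofs of the Main Theorems}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds in (a)--(c) follow from Theorems~\ref{thm:fa}, \ref{thm:R} and~\ref{thm:A}. The lower bounds in (a) and (b) follow from Theorem~\ref{thm:lower}. Indeed, for $p=2$ we have $A=\frac18\ln n+O(1)$ and $\epsilon=n^{-1/2}$. For $p<2$ we have $A\sim\Gamma(n)$ and $\epsilon\sqrt n=n^{1-p/2}=o(A)$. For (c), apply Lemma~\ref{lem:red} with $Y_t=I(1+U_t)$ and with $\bQ=\bR$ equal to the i.i.d.\ law of $\tP$. Either $\E_{\bR}T=\infty$, or Wald's identity gives $I\,\E_{\bR}T\ge|\ln\alpha|-C$.

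For (d), we begin with two observations. First, every $Q\in\M(1,B)$ satisfies
\begin{equation}
\label{eq:neg}
\E_QU^-\le\E_Q(U-\E_QU)^-\le\beta/2 .
\end{equation}
Second, let $R$ satisfy $\E_RU<0$ and $\E_RU^-\le\beta/2$. For $0<q<1$, let $Q^{(q)}=(1-q)R+qJ$, where under $J$ the variable $U$ is uniform on $[0,2(1-q)|\E_RU|/q]$. Under $Q^{(q)}$ we have $\E U=0$ and $\E|U|=2\E U^-\le\beta$, so $Q^{(q)}\in\M(1,B)$. For i.i.d.\ sampling and any stopping time $T$,
\begin{equation}
\label{eq:limit}
\E_{Q^{(q)}}T\ge\sum_{t\ge0}(1-q)^t\,\Prob_R(T>t)\ \longrightarrow\ \E_RT\qquad\text{as }q\to0 .
\end{equation}

If $\E_{P_0}U^-\le\beta/2$, take $R=P_0$, $\nu=1$ and $T=\tau$. This gives $\WADD(\tau)\ge1/\alpha$ for $\tau\in\mathcal C_\alpha$. The same choice always works for $\M_1$. The constant rule $\lceil1/\alpha\rceil$ gives the upper bound.

Now suppose $\E_{P_0}U^->\beta/2$. For $\theta\ge0$, let $\gamma=-\ln\E_{P_0}e^{-\theta U^-}$ and $Y=\gamma-\theta U^-$, and let $R$ have density $e^Y$ with respect to $P_0$. Since $P_0(U\ge0)>0$, the mean $\E_RU^-$ decreases continuously to zero as $\theta\to\infty$. Choose $\theta>0$ with $\E_RU^-=\beta/2$. This $\theta$ maximizes the concave function defining $I_1$, and $I_1=\E_RY>0$. Nonnegativity of KL divergence gives
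\[
I\ge\E_{\tP}Y=I_1+\theta w/2>I_1\qquad\text{and}\qquad I_1\ge I(1+\E_RU).
\]
Hence $I_1<I$ and $\E_RU<0$.

Apply Lemma~\ref{lem:red} with this $Y$, with the i.i.d.\ laws of $Q^{(1/j)}$ for $j\ge2$, and with $\bR$ the i.i.d.\ law of $R$. Note that $\E_Re^{-Y/2}=\E_{P_0}e^{Y/2}\le1$. By \eqref{eq:limit} and Wald's identity,
\[
\WADD(\tau)\ge\E_RT\ge|\ln\alpha|/I_1-C.
\]
Conversely, the CuSum test with increments $Y_t$ and threshold $|\ln\alpha|$ belongs to $\mathcal C_\alpha$. Its post-change conditional drift is at least $I_1$ by \eqref{eq:neg}. Its statistic stays in $[0,|\ln\alpha|+\gamma]$ up to and including the alarm. Its delay is therefore at most $(|\ln\alpha|+\gamma)/I_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cusum}]
For the upper bound, let $W_t=(W_{t-1}+1+U_t)^+$ and $K_t=\max(h+k_0-W_t,-1)$, where now $k_0\ge1$ satisfies $\beta a_{k_0}\le1/2$. Up to the alarm,
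\[
-1\le K_t\le K_{t-1}-\big(1+\min(U_t,K_{t-1})\big).
\]
By Lemma~\ref{lem:phi}, $\E_Q[1+\min(U,k)]\ge1-\beta a_k$ for $Q\in\M(p,B)$. The proof of Theorem~\ref{thm:R}, with $1-\beta a_k$ in place of $m(k)$, shows that for all $p>1$ and $h\ge1$,
\begin{equation}
\label{eq:cusumup}
\WADD_{\rm dep}(\tau_{\rm C}(h))\le h+\beta\Gamma(h)+C\Big(1+\int_1^ha_k^2\,dk\Big).
\end{equation}

Comparing \eqref{eq:cusumup} with Theorem~\ref{thm:main}(c), for any fixed class with $p=3$, shows that every feasible threshold satisfies $h\ge n-C$. The delay is nondecreasing in $h$. It therefore suffices to prove
\[
\WADD_{\rm ind}(\tau_{\rm C}(h))\ge h+(\beta-o(1))\Gamma(h)\qquad\text{as }h\to\infty.
\]

Replace $R_d$ by the distribution under which $U$ is uniform on $[-d-1/h,-d+1/h]$. For small $d$ and large $k\le h$, it satisfies $\E|U|^p\le d+1/k$. The construction in the proof of Lemma~\ref{lem:hard} then gives \eqref{eq:hard} with $\beta$ in place of $w$, uniformly in $h\ge k$. Take $\nu=1$, use $Q_{h-t}$ at times $t\le h-\ln h$, and use the new $R_0$ afterwards. In the notation of \eqref{eq:couple},
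\[
\Delta:=\sum_td(t)=O(\Gamma(h)),\qquad \sum_tq(t)=o(1).
\]
Under $\bR$, every increment $1+U_t$ is positive and at most $1-d(t)+1/h$. At time $t_*=\lfloor h+\Delta\rfloor-3$, the statistic is thus at most $t_*-\Delta+2<h$, and no alarm has occurred. By \eqref{eq:couple},
\begin{align*}
\E_{\bQ}\tau_{\rm C}(h)&\ge t_*-\sum_t(t_*-t)q(t)\\
&\ge h-4+\sum_t\big(d(t)-(h-t)q(t)\big)-\Delta\sum_tq(t)=h+(\beta-o(1))\Gamma(h).\qedhere
\end{align*}
\end{proof}

\begin{remark}
If $P_0$ has a Lebesgue density, so does every distribution used in the lower bounds. Both theorems therefore remain valid when densities are required, as they are in \cite{LV}.
\end{remark}

\section{Example and Discussion}
\label{sec:disc}

Let $P_0=\mathcal N(0,1)$, and suppose that the post-change means are at least $\eta>0$ and the variances at most $B>1$. Then $\lambda=\eta$, $I=\eta^2/2$, $\beta=4B/\eta^2$ and $w=4(B-1)/\eta^2$. Each delay in the table has leading term $2|\ln\alpha|/\eta^2$.

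\begin{center}
\begin{tabular}{lcc}
\hline
Worst-case delay & Coefficient of $\ln|\ln\alpha|$ & At $\eta=1/2$, $B=2$\\
\hline
Tilted CuSum of \cite{LV}, either model & $B/\eta^2$ & 8\\
Minimax, dependent model ($\tau_{\rm R}$) & $(B-1)/\eta^2$ & 4\\
Minimax, independent model ($\tau_{\rm A}$) & $(B-1)/(2\eta^2)$ & 2\\
Minimax, i.i.d.\ post-change data & $0$ & 0\\
\hline
\end{tabular}
\end{center}

The last row uses Lorden's inequality \cite{lorden70}: a random walk with i.i.d.\ increments $\xi$ of positive mean has expected overshoot at most $\E(\xi^+)^2/\E\xi$ over every positive level. After centering $U$, this bounds the delay of $\tau_{\rm C}(n)$ by $n+1+\beta$. The matching lower bound is the one in part (c), which uses only $\tP$.

The iterated logarithm is thus a cost of non-stationarity. The tilted CuSum test pays for the whole variance bound, whereas the optimal tests pay only for its excess over the variance of $\tP$. These comparisons are asymptotic. We have not evaluated the bounded remainders, which may matter at moderate false alarm rates.

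\section{Conclusion}
\label{sec:concl}

We determined, up to a bounded remainder, the minimax delay for detecting an increase in the mean when the post-change observations are non-stationary with bounded variance. The second-order term is $\frac w8\ln n$ for independent observations and $\frac w4\ln n$ for dependent ones. Each is attained by a CuSum-type test whose increments are damped according to the time remaining. We also showed that the first-order formula of \cite{LV} extends to every moment order $p>1$, found the corresponding second-order behavior, and identified what replaces the formula at $p=1$.

Two questions left open are whether a scalar recursion can attain the coefficient $w/8$, and what the second-order term is when the pre-change distribution is also known only through its moments.

\appendix

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:red}}]
Let $\Sigma_t=\sum_{s\le t}Y_s$ and $H_t=\max_{0\le s\le t}(-\Sigma_s)$. Define
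\[
\sigma_0=0,\qquad \sigma_{j+1}=\inf\{t>\sigma_j:\Sigma_t\le\Sigma_{\sigma_j}-1\}.
\]
Under $\Prob_\infty$ the walk has negative drift. So $\sigma_{j+1}-\sigma_j$ is independent of $\F_{\sigma_j}$ and has a finite mean $\bar\sigma$ that does not depend on $j$. Since $\tau\le\sum_j(\sigma_{j+1}-\sigma_j)\mathbf 1\{\sigma_j<\tau\}$,
\begin{equation}
\label{eq:cycles}
\sum_{j\ge0}\Prob_\infty(\sigma_j<\tau)\ge\frac1{\alpha\bar\sigma}.
\end{equation}
Put
\[
Z_j=\mathbf 1\{\sigma_j<\tau<\infty\}\exp\Big(\min_{\sigma_j\le t\le\tau}\Sigma_t-\Sigma_{\sigma_j}\Big).
\]
On $\{\tau<\infty\}$, let $j_*$ be the last index with $\sigma_{j_*}<\tau$. Then $Z_j\le e^{-(j_*-j)}$ for $j\le j_*$, and so $\sum_jZ_j\le e/(e-1)<2$. In view of \eqref{eq:cycles}, there must be a $j$ such that $\E_\infty[Z_j\mid\F_{\sigma_j}]\le2\bar\sigma\alpha$ on a subset of $\{\sigma_j<\tau\}$ of positive probability. Choose $\nu$ so that this subset meets $\{\sigma_j=\nu-1\}$ with positive probability.

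For a history $x=(x_1,\dots,x_{\nu-1})$ in this intersection, let $T_x=\tau(x,X_1,X_2,\dots)-\nu+1$. This is a stopping time with $T_x\ge1$, and for almost every such $x$,
\begin{equation}
\label{eq:small}
\E_\infty[e^{-H_{T_x}};T_x<\infty]\le2\bar\sigma\alpha .
\end{equation}
An admissible law $\bQ$ may be started at time $\nu$, independently of the past. Hence $\E_{\bQ}T_x\le\WADD(\tau)$ for almost every $x$. Only countably many laws are given, so one history $x$ satisfies all these inequalities together with \eqref{eq:small}. Taking $T=T_x$ proves (a).

For (b), a change of measure in \eqref{eq:small} gives
\[
\E_{\bR}\big[e^{|\ln\alpha|-\mathcal L_T-H_T};T<\infty\big]\le2\bar\sigma .
\]
Under $\bR$, $e^{-\Sigma_t/2}$ is a nonnegative supermartingale. Its maximal inequality gives $\bR(\sup_tH_t>u)\le e^{-u/2}$, and so $\E_{\bR}\sup_tH_t\le2$. Finally, $v^+\le e^{v-H}+H$ for all real $v$ and $H\ge0$. Thus (b) holds with $C_y=2\bar\sigma+2$.
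\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:phi}}]
We have $a_kx_k^p=x_k-k$ and $pa_kx_k^{p-1}=1$. So the line $u-k$ is tangent to $a_k|u|^p$ at $x_k$. It follows that $\rho_k$ is even, convex and $1$-Lipschitz, with
\[
(u-k)^+\le\rho_k(u)\le\min(|u|,a_k|u|^p).
\]
This gives the pointwise claims. The definition of $z_k$ gives $\E_{P_0}e^{I\phi_k(U)}=1$. Also $z_k>0$ because $\tP$ is nondegenerate, and $z_k\le\E_{\tP}\rho_k(U)\le\tb a_k$ by Jensen's inequality. Note that $a_k\le c_p\le1$.

For $Q\in\M(p,B)$, monotonicity gives
\[
\E_Q\phi_k(U)\ge\E_Q\phi_k(U-\E_QU)\ge1+z_k-\beta a_k .
\]
It remains to show that $z_k\ge\tb a_k-C_0a_k^2$. The inequalities $-\ln y\ge1-y$ for $y>0$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$ imply
\[
z_k\ge\E_{\tP}\rho_k(U)-\tfrac I2a_k^2\,\E_{\tP}|U|^{2p}.
\]
Moreover,
\[
a_k|u|^p-\rho_k(u)\le a_k|u|^p\mathbf 1\{|u|>x_k\}\le a_kx_k^{-p}|u|^{2p}\le Ca_k^2|u|^{2p}.
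\]
Taking expectations under $\tP$ finishes the proof.
\end{proof}

The next proof uses the Kolmogorov--Rogozin inequality \cite{esseen}. Write $\mathcal Q(\xi;\delta)=\sup_x\Prob(x\le\xi\le x+\delta)$. There is an absolute constant $C_{\rm KR}$ such that, for independent $\xi_1,\dots,\xi_t$ and every $\delta>0$,
\begin{equation}
\label{eq:KR}
\mathcal Q\Big(\sum_s\xi_s;\delta\Big)\le C_{\rm KR}\Big(\sum_s\big(1-\mathcal Q(\xi_s;\delta)\big)\Big)^{-1/2}.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:over}}]
Write $\xi_s=\phi_{k(s)}(U_s)$. By Lemma~\ref{lem:phi}, $\mathrm{Var}\,\xi_s\le4\beta$, $|\E\xi_s-1|\le C/\sqrt N$ and $\xi_s\le k(s)+C$. Hence, for every $\mathcal A\subseteq\{1,\dots,2N\}$,
\begin{equation}
\label{eq:second}
\E\Big(\sum_{s\in\mathcal A}(\xi_s-1)\Big)^2\le CN.
\end{equation}
Let $G_s=N-S_{s-1}$, with $S_0=0$, and let $r_s=\max(|N-s|,\sqrt N)$. Then $G_s$ is independent of $\xi_s$, $\{T\ge s\}\subseteq\{G_s>0\}$, and
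\begin{equation}
\label{eq:rsum}
\sum_{s=1}^{2N}r_s^{-2}\le C/\sqrt N .
\end{equation}
Since $S_{s-1}-(s-1)=N-s+1-G_s$, we have
\begin{equation}
\label{eq:dev}
|S_{s-1}-(s-1)|\ge r_s/2
\end{equation}
in each of two situations: when $s\le N-\sqrt N$ and $G_s\le k(s)/2$, and when $s\ge N+\sqrt N$ and $G_s>0$.

\emph{Part (a).} The first claim follows from \eqref{eq:second} and Markov's inequality. Likewise, \eqref{eq:second} and \eqref{eq:dev} give
\begin{equation}
\label{eq:tail}
\Prob(G_s>0)\le CN/r_s^2\qquad\text{for }N-\sqrt N<s\le2N,
\end{equation}
the bound being trivial when $r_s=\sqrt N$. For these $s$ we have $k(s)=\sqrt N$, so by \eqref{eq:rsum} they contribute $O(1)$ to the sum in (a). The other terms contribute at most $\sum_{s\le N-\sqrt N}(N-s)^{-1}\le\frac12\ln N+C$.

\emph{Part (b): a local bound.} We first show that, for $L\le t\le2N$, every interval $\mathcal J$ of length one and every $y\ge0$,
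\begin{equation}
\label{eq:local}
\Prob(S_t\in\mathcal J,\ |S_t-t|\ge y)\le\frac{C\sqrt N}{N+y^2}.
\end{equation}
Call $s\le L$ \emph{noisy} if $\E|U_s|\ge z_1/4$. Since $\E|U_s|\le\sqrt\beta$, the hypothesis of (b) gives at least $cN$ noisy indices. Let $\delta=z_1/16$. For a noisy index, $\E U_s^+=\E U_s^-\ge2\delta$. By the Cauchy--Schwarz inequality, both $\Prob(U_s>\delta)$ and $\Prob(U_s<-\delta)$ are then at least $\delta^2/\beta$. Each $\phi_k$ is nondecreasing and satisfies $\phi_k(\delta)-\phi_k(-\delta)=2\delta$. Hence $\mathcal Q(\xi_s;\delta)\le1-\delta^2/\beta$.

Split $\{1,\dots,t\}$ into two sets, each containing at least a third of the noisy indices. This writes $S_t-t$ as a sum $\zeta_1+\zeta_2$ of independent variables. By \eqref{eq:KR}, $\mathcal Q(\zeta_i;1)\le C/\sqrt N$. By \eqref{eq:second}, $\Prob(|\zeta_i|\ge y/2)\le CN/(N+y^2)$. On the event in \eqref{eq:local}, some $|\zeta_i|$ is at least $y/2$. Conditioning on that variable and applying the concentration bound to the other proves \eqref{eq:local}.

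\emph{Part (b): the overshoot.} We have $\E(S_T-N)^+\le\sum_{s\le2N}(e_s+e_s')$, where
\[
e_s=\E[(\xi_s-G_s)^+;\,G_s>k(s)/2],\qquad e_s'=\E[(\xi_s-G_s)^+;\,0<G_s\le k(s)/2].
\]
By independence and the bound $\xi_s\le k(s)+C$,
\[
e_s\le\Prob\big(\xi_s>k(s)/2\big)\,\E[(k(s)+C-G_s)^+;\,G_s>0].
\]
The first factor is at most $C/k(s)^2$. If $s\le N-\sqrt N$, then $k(s)=r_s$ and $k(s)-G_s=S_{s-1}-s$, so the second factor is at most $C\sqrt N$ by \eqref{eq:second}. If $s>N-\sqrt N$, then $k(s)=\sqrt N$, and the second factor is at most $CN^{3/2}/r_s^2$ by \eqref{eq:tail}. In both cases $e_s\le C\sqrt N/r_s^2$.

For $s\le L$ we have $N-s\ge cN$. Thus \eqref{eq:second} and \eqref{eq:dev} give
\[
e_s'\le\E\xi_s^+\,\Prob(G_s\le k(s)/2)\le C/N.
\]
For $s>L$, apply \eqref{eq:local} with $t=s-1$. Take $y=r_s/2$ if $|N-s|\ge\sqrt N$, as \eqref{eq:dev} allows, and $y=0$ otherwise. For every integer $i\ge0$, this gives
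\[
\Prob\big(i<G_s\le i+1,\ G_s\le k(s)/2\big)\le C\sqrt N/r_s^2 .
\]
Consequently,
\[
e_s'\le\frac{C\sqrt N}{r_s^2}\sum_{i\ge0}\E(\xi_s-i)^+\le\frac{C\sqrt N}{r_s^2}\,\E\big[\xi_s^+(\xi_s^++1)\big]\le\frac{C\sqrt N}{r_s^2}.
\]
Summing these bounds and using \eqref{eq:rsum} proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hard}}]
The distribution $R_d$ has density $e^{\theta X-\kappa_0(\theta)}$ with respect to $P_0$, where $\theta=\theta(d)$ solves $\kappa_0'(\theta)=\eta-Id/\lambda$. Since $\kappa_0''(\lambda)>0$, the function $\theta(d)$ is smooth and decreasing near zero, with $\theta(0)=\lambda$. The quantity
\[
\E_{R_d}\ell_d=I^{-1}\big(\theta\kappa_0'(\theta)-\kappa_0(\theta)\big)
\]
equals $1$ at $d=0$, and its derivative in $d$ is $-\theta(d)/\lambda\in[-1,-1+Cd]$. This proves the first claim in \eqref{eq:tilt} for small $d$. Finiteness of $\kappa_0$ near $\lambda$ gives the third-moment bound. By differentiation under the integral, it also gives
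\begin{equation}
\label{eq:mom}
\E_{R_d}|U|^p\le\tb+Cd .
\end{equation}
Further, $\E_{R_d}e^{-I(1+U)/2}=\exp\{\kappa_0(\theta-\lambda/2)-\kappa_0(\theta)+\kappa_0(\lambda)/2\}$ is continuous in $d$. At $d=0$ it is less than $1$, by strict convexity of $\kappa_0$. This completes \eqref{eq:tilt}.

For a constant $C_1>0$ to be chosen, put
\[
q_k=(w-C_1k^{1-p})\,x_k^{-p},\qquad d_k=\frac{q_kx_k}{1-q_k}.
\]
For large $k$ we have $0<q_k\le wx_k^{-p}\le1/2$ and $d_k\le2wx_k^{1-p}\le d_*$. By construction $\E_{Q_k}U=0$. By \eqref{eq:mom} and $1/k\le k^{1-p}$,
\[
\E_{Q_k}|U|^p\le\tb+Cd_k+q_k(x_k+1)^p\le\beta+(C_2-C_1)k^{1-p},
\]
where $C_2$ does not depend on $C_1$. Taking $C_1=C_2$ gives $Q_k\in\M(p,B)$. Finally, $(x_k-k)x_k^{-p}=a_k$, and therefore
\[
d_k-kq_k=q_k(x_k-k)+O(q_k^2x_k)=wa_k+O(a_k^2).\qedhere
\]
\end{proof}

\end{document}
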